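# Loss-Independent Strong Duality under Kaplan–Meier Calibration Constraints Requires a Quadratic Distance Once Censoring Begins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-training multicalibration constrains the expected distance between a cohort's average predicted survival curve and its Kaplan–Meier curve, and then solves the Lagrangian dual. Suttaket and Kok (2025) state that the squared distance leaves no duality gap. We determine how far this extends, in discrete time with non-atomic features. For each cohort size $N\ge2$, we characterize the continuous functions of the difference between the two curves that leave no gap for every bounded loss, decomposable model class and strictly feasible slack. Without censoring, they are the convex quadratics plus mixtures of exponentials. If censoring is allowed, even when it is independent and arbitrarily rare, the exponentials cannot involve any time after the earliest censoring time. For norms, including the variance-adjusted norm of Suttaket and Kok, we determine within a factor of four the worst-case extra slack needed to attain the dual value, for a fixed non-degenerate population and growing cohorts. For the variance-adjusted norm on $\tau$ time steps, the worst case is of order $\sqrt{\log\tau}$ standard errors. Our counterexamples use a non-convex loss or a non-convex class, as any counterexample with a convex distance must.

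## 1. Introduction

A survival model that informs clinical decisions should give accurate probabilities in every subpopulation on which it is used. The GRADUATE method of Suttaket and Kok (2025) imposes this requirement during training. It minimizes a loss while keeping each subpopulation's average predicted curve close to its Kaplan–Meier (KM) curve. The method is offered for any discrete-time survival loss and with two distances: a squared $L^2$ distance, and a supremum norm standardized by Greenwood's variance.

Its analysis rests on strong duality for the population problem. Their Proposition 1 states this for the squared distance and the DRSA loss of Ren et al. (2019). The argument given uses no special property of either, which suggests that both could be chosen freely.

However, each constraint is an expectation over an entire *cohort*. The dual problem may draw one predictor at random for the whole cohort, whereas splicing predictors together imitates a separate draw for each individual. The proof of their Proposition 1 passes over this difference. It applies Lyapunov's convexity theorem to obtain a set of cohorts, and then uses that set as a set of individuals. We show that the conclusion survives for the squared distance and for very few others.

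This paper makes three contributions.

- **A characterization (Theorem 1).** For each cohort size $N\ge2$, we identify all continuous distances of the form $f(\text{average prediction}-\text{KM})$ that give strong duality for all bounded losses, decomposable classes and strictly feasible slacks. Every other $f$ fails with a single constraint and with independent censoring of arbitrarily small probability.
- **Optimality of the squared distance for the DRSA loss (Corollary 1).** Take the time grid of Suttaket and Kok with at least three steps, and replace the square by a continuous penalty $\rho$. Their Proposition 1 remains true over decomposable classes exactly when $\rho$ is a convex polynomial of degree at most two on $[-1,1]$.
- **The size of the failure for norms (Theorem 2).** For large cohorts from a non-degenerate population, the worst-case extra slack needed to attain the dual value is between one quarter and all of the sampling error of an uncensored KM curve. For the variance-adjusted norm, a gap can persist at their experimental settings $\tau=102$ and $c=1.96$.

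**Table 1.** Does strong duality hold for all bounded losses and decomposable classes?

| Distance | No censoring before the horizon | Independent censoring with probability at most $\varepsilon$ |
|---|:-:|:-:|
| Positive semidefinite quadratic form | ✓ | ✓ |
| $\sum_t(\cosh u_t-1)$ | ✓ | × |
| $\lVert u\rVert^p$ for any norm, $0<p\ne2$ | × | × |
| Variance-adjusted norm, large cohorts | × | × |

If the loss, the class and the distance are all convex, the problem is a convex program and has no gap. This covers the DRSA loss on a convex class of curves, with either of GRADUATE's distances. Our results concern the extension to other losses and classes.

Section 2 reviews related work, Section 3 gives background, and Section 4 sets out the framework. Section 5 contains the results and proofs. Sections 6 and 7 discuss implications and open questions.

## 2. Related Work

Matching average predictions to a KM curve appears in Chapfuwa et al. (2019), and Qi et al. (2024) use a squared version as a calibration metric. Multicalibration is due to Hébert-Johnson et al. (2018). The cohort-level population constraint studied here comes from Suttaket and Kok (2025).

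Strong duality through non-atomicity is well established for constraints that are expectations over one observation (Luo and Zhang 2008, Chamon et al. 2023). Kalogerias and Pougkakiotis (2023) require only a decomposable class, and allow convex, positively homogeneous risk measures of a single-observation loss. Rahimi et al. (2026) develop the learning theory for dense kernel classes. These results do not cover expectations of nonlinear functions of a cohort.

The closest probabilistic work concerns Hoeffding's comparison inequality for sums of independent variables. Bickel and van Zwet (1980) and Christensen and Ressel (1981) relate it to conditionally positive definite functions; see Berg et al. (1984, Chapter 7). Our uncensored class is this classical class. Jorgensen et al. (2016) give its Lévy–Khintchine representation on intervals. To our knowledge, its equivalence with strong duality, its collapse under censoring, and the bounds for norms are new.

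Two further ingredients are borrowed. Lemma 2 is a standard purification argument, in the manner of Milgrom and Weber (1985). Lemma 5 uses the observation of Tsiatis (1975) that independent censoring can reproduce any law of the observed data.

## 3. Background

### 3.1. Problem Setup

An individual has features $x$, an event time $T\in\mathcal T=\{1,\dots,\tau,\infty\}$ and a censoring time $C\in\{r,\dots,\tau\}$. The value $\infty$ means survival beyond the horizon. The features have a non-atomic law on a standard Borel space $\mathcal X$. We observe $z=(x,t,\delta)$, where $t=\min(T,C)$ and $\delta=\mathbb I[T\le C]$.

The *earliest censoring time* $r\in\{0,\dots,\tau\}$ is fixed. The grid in the problem setup of Suttaket and Kok corresponds to $r=1$. The choice $r=0$ allows dropout before the first step. We say there is *no censoring* when $C=\tau$.

Predictions lie in the open simplex
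$$\mathcal S=\{s\in\mathbb R^\tau:1>s_1>\dots>s_\tau>0\}.$$
Its vertices are the step curves $Y^a=(\mathbb I[a>t])_{t=1}^\tau$ for $a\in\mathcal T$, with $Y^\infty=\mathbf 1$. Put $s_0=1$. Every survival curve can be written $s=\sum_a p_a(s)Y^a$, with mass function $p_a(s)=s_{a-1}-s_a$ and $p_\infty(s)=s_\tau$.

### 3.2. Kaplan–Meier Estimator

In a cohort $Z=(z_1,\dots,z_N)$, let $n_t$ count the observed times that are at least $t$, and let $d_t$ count the events observed at $t$. The KM curve and Greenwood's variance are
$$K_t=\prod_{l\le t:\,d_l>0}\Big(1-\frac{d_l}{n_l}\Big),\qquad \hat\sigma_t^2=K_t^2\sum_{l\le t:\,d_l>0}\frac{d_l}{n_l(n_l-d_l)}.$$
Up to the earliest censoring time, the product telescopes to an average:
$$K_t=\frac1N\sum_{j=1}^N Y^{T_j}_t\qquad(t\le r).\tag{1}$$

### 3.3. The DRSA Loss

The DRSA loss of a curve $s$ is $-\log p_t(s)-\log(1-s_\tau)$ when $\delta=1$. It is $-\log s_t$ when $\delta=0$.

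## 4. Our Framework

### 4.1. The Primal and Dual Problems

A class $\mathcal H$ of measurable maps $\phi:\mathcal X\to\mathcal S$ is *decomposable* if it is closed under splicing two members along a measurable set. An *instance* consists of:

- a law for $(x,T,C)$;
- possibly overlapping subpopulations $A_1=\mathcal X,A_2,\dots,A_m\subseteq\mathcal X$ of positive probability;
- a decomposable class $\mathcal H$;
- a measurable loss $\ell(s,z)$ that is uniformly bounded on the predictions of $\mathcal H$.

Given cohort sizes $N_i$, define
$$R(\phi)=\mathbb E\,\ell(\phi(x),z),\qquad \mathrm{Cal}_i(\phi)=\mathbb E\,\mathrm{dist}\Big(\frac1{N_i}\sum_{j=1}^{N_i}\phi(x_j),\,Z\Big),$$
where $Z$ is an i.i.d. cohort from $A_i$. For a slack vector $c$, the primal and dual values are
$$P^*(c)=\inf\{R(\phi):\phi\in\mathcal H,\ \mathrm{Cal}_i(\phi)\le c_i\text{ for all }i\},$$
$$D^*(c)=\sup_{\mu\ge0}\ \inf_{\phi\in\mathcal H}\Big\{R(\phi)+\sum_i\mu_i\big(\mathrm{Cal}_i(\phi)-c_i\big)\Big\}.$$
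Always $D^*\le P^*$. The slack is *strictly feasible* if some $\phi\in\mathcal H$ satisfies all constraints strictly. An instance *has a gap* if $D^*(c)<P^*(c)$ for some strictly feasible $c$.

**Definition 1.** An instance is *elementary* if $m=1$, $x$ is uniform on $[0,1]$, $C$ is independent of $(x,T)$, and $[0,1]$ splits into finitely many intervals with the following properties. The law of $T$ and the loss depend on $x$ only through its interval. Each interval has a menu of at most two curves, and $\mathcal H$ consists of all measurable selections from the menus.

In an elementary instance, a predictor matters only through the mass it assigns to the first curve of each two-curve menu. These masses range over a box, on which $R$ is affine and $\mathrm{Cal}$ is a polynomial.

**Example.** Take $\tau=1$, $N=2$, no censoring and $\mathrm{dist}=|s-K|$. For this illustration, allow the predictions $0$ and $1$. The features determine the outcome, and half of the population survives. For each individual we may predict the outcome exactly at loss $1$, or predict $1/2$ at loss $0$.

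Let $h_1,h_2\le1/2$ be the masses predicted $1/2$ in the two halves, and put $h=h_1+h_2$. Then
$$R=1-h,\qquad \mathrm{Cal}=h/2-h_1h_2\ge h/2-h^2/4.$$
At $c=3/16$ this gives $P^*=1/2$. The dual mixes $h=1$ and $h=0$ with weights $3/4$ and $1/4$, and $D^*=1/4$.

### 4.2. Distances That Depend on the Difference

Suppose $\mathrm{dist}(s,Z)=f(s-K)$, with $f:\mathbb R^\tau\to\mathbb R$ continuous. For cohort size $N$, let $\mathcal K$ be the finite set of possible KM curves. Only the values of $f$ on the open set
$$U=\bigcup_{k\in\mathcal K}(\mathcal S-k)$$
enter the problem.

**Definition 2.** The function $f$ is *admissible* for $N$ if, on $U$,
$$f(u)=a_0+b\cdot u+u^\top Qu+\int\big(e^{\xi\cdot u}-1-\xi\cdot u\big)\,\nu(d\xi),\tag{2}$$
where $Q$ is positive semidefinite and $\nu$ is a nonnegative $\sigma$-finite measure on $\{\xi\ne0:\xi_t=0\text{ for all }t>r\}$.

Thus the non-quadratic part of $f$ depends only on $u_1,\dots,u_r$. For $r=0$, the admissible functions are the convex polynomials of degree at most two.

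### 4.3. Norm-Type Distances

We call two kinds of distance *norm-type*:
$$\sqrt N\,\|s-K\|\ \text{ for a fixed norm},\qquad\text{and}\qquad \max_{t:\,0<K_t<1}\frac{|s_t-K_t|}{\hat\sigma_t}.$$
The second is the variance-adjusted norm. We omit the times at which Greenwood's variance is zero or undefined, and an empty maximum is zero.

For $S\in\mathcal S$, put $\|u\|_S=\|u\|$ in the first case and $\|u\|_S=\max_t|u_t|/\sqrt{S_t(1-S_t)}$ in the second. Let $\Sigma(S)$ be the covariance of $Y^T$ when $T$ has survival curve $S$. Define
$$\gamma(S)=\mathbb E\,\big\|\mathcal N(0,\Sigma(S))\big\|_S .$$
This is the limiting expected distance between $S$ and an uncensored KM curve.

A subpopulation is *regular* if each of the observations $(t,\delta)=(1,1),\dots,(\tau,1),(\tau,0)$ has positive probability in it. Its KM curve then converges to a limit in $\mathcal S$.

## 5. Mathematical Proof

### 5.1. Notation and Tools

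We write $\iota_w$ for the unit mass at $w$, $\Delta$ for the Laplacian, and $\mathcal L\nu(s)=\int e^{\xi\cdot s}\nu(d\xi)$ for the Laplace transform. A signed measure means a difference of locally finite measures, and all transforms are understood to converge absolutely.

**Widder–Akhiezer Theorem** (Berg et al. 1984, Theorem 6.5.12). *Let $h$ be continuous on an open box in $\mathbb R^\tau$. Suppose that $\sum_{i,j}b_ib_j\,h((s_i+s_j)/2)\ge0$ for all finite families of points $s_i$ in the box and reals $b_i$. Then $h=\mathcal L\nu$ on the box for a nonnegative measure $\nu$.*

A Laplace transform is smooth on any open set where it converges, and may be differentiated under the integral. Its values on a nonempty open set determine the signed measure, by analytic continuation and Fourier uniqueness. We refer to this as *uniqueness*.

A *lottery* is a finite family $\phi_\theta\in\mathcal H$ with probabilities $\lambda_\theta$. Its risk is $\sum_\theta\lambda_\theta R(\phi_\theta)$. It has two calibration errors:
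$$\mathrm{Cal}_i^{\rm coh}=\sum_\theta\lambda_\theta\,\mathrm{Cal}_i(\phi_\theta),\qquad \mathrm{Cal}_i^{\rm ind}=\mathbb E\,\mathrm{dist}\Big(\frac1{N_i}\sum_j\phi_{\theta_j}(x_j),\,Z\Big).$$
Here the $\theta_j$ are i.i.d. with law $\lambda$ and independent of $Z$.

**Lemma 1.** *If $c$ is strictly feasible, then $D^*(c)$ is the infimum of the risks of the lotteries with $\mathrm{Cal}_i^{\rm coh}<c_i$ for all $i$.*

*Proof.* The Lagrangian is affine in the vector $(R,\mathrm{Cal}_1,\dots,\mathrm{Cal}_m)$. So $D^*$ is also the dual value of the convex program over the convex hull of these vectors. Slater's theorem gives the claim with weak inequalities. Adding a small weight on a strictly feasible predictor makes them strict. ∎

**Lemma 2.** *Let $c$ be strictly feasible. Suppose every lottery with $\mathrm{Cal}^{\rm coh}<c$ satisfies $\mathrm{Cal}^{\rm ind}_i\le\mathrm{Cal}^{\rm coh}_i+\Gamma_i$ for all $i$. Then $P^*(c+\Gamma)\le D^*(c)$.*

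*Proof.* Fix such a lottery. Take increasing finite partitions of $\mathcal X$ that generate its $\sigma$-algebra. By non-atomicity, each cell of the $n$th partition can be split in the proportions $\lambda_\theta$. Let $B^n_\theta$ be the union of the pieces labelled $\theta$. Let $\phi^n\in\mathcal H$ equal $\phi_\theta$ on $B_\theta^n$.

For any $N$, any labels $\theta_1,\dots,\theta_N$ and any integrable $h$,
$$\mathbb E\Big[h(x_1,\dots,x_N)\prod_j\mathbb I[x_j\in B^n_{\theta_j}]\Big]\longrightarrow\Big(\prod_j\lambda_{\theta_j}\Big)\,\mathbb Eh .$$
Indeed, equality holds for large $n$ if $h$ is constant on products of cells of a fixed partition, and such $h$ are dense in $L^1$.

Apply this to the conditional expectations, given the features, of the loss and of the distance multiplied by $\prod_j\mathbb I[x_j\in A_i]$. Summing over labels shows that $R(\phi^n)$ tends to the lottery's risk, and that $\mathrm{Cal}_i(\phi^n)\to\mathrm{Cal}_i^{\rm ind}<c_i+\Gamma_i$. Lemma 1 finishes the proof. ∎

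### 5.2. Mathematical Proof of Theorem 1

**Proposition 1.** *If $f$ is admissible for each of the cohort sizes $N_i$, then no instance has a gap. No independence assumption on censoring is needed.*

*Proof.* By Lemma 2, it suffices to show $\mathrm{Cal}^{\rm ind}_i\le\mathrm{Cal}^{\rm coh}_i$. The two sides agree when $\lambda$ is a point mass, and the right side is linear in $\lambda$. By Tonelli's theorem, it is therefore enough to show that each term of (2) makes the left side convex in $\lambda$.

Write $N=N_i$, $V_j=\phi_{\theta_j}(x_j)$ and $\bar V=N^{-1}\sum_jV_j$. Affine terms contribute affine functions of $\lambda$. For $q(u)=u^\top Qu$, symmetry of $K$ in the individuals gives
$$\mathbb E\,q(\bar V-K)=\tfrac{N-1}{N}\,q(\mathbb EV_1)+\tfrac1N\,\mathbb E\,q(V_1)-2\,\mathbb E[V_1^\top QK]+\mathbb E\,q(K).$$
The first term is convex in $\lambda$ and the others are affine. If $\xi_t=0$ for $t>r$, then (1) gives
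$$\mathbb E\,e^{\xi\cdot(\bar V-K)}=\big(\mathbb E\,e^{\xi\cdot(V_1-Y^{T_1})/N}\big)^N.$$
This is the $N$th power of a positive linear function of $\lambda$, so it is convex. ∎

Taking $Q=I/\tau$ proves the strong duality stated by Suttaket and Kok. For the converse, fix $N\ge2$ and $\varepsilon\in(0,1)$, and consider the following hypothesis.

> **(H)** With cohort size $N$, no elementary instance with $\mathbb P(C<\tau)\le\varepsilon$ has a gap.

**Proposition 2.** *Under (H), $f$ is admissible for $N$.*

*Proof.* Lemmas 5 and 6, proved below, establish three facts.

1. The set $U$ is connected, and $f$ is smooth on $U$.
2. For every direction $v$, $\partial_v^2f=\mathcal L\nu_v$ on $U$ with $\nu_v\ge0$.
3. The measure $\bar\nu\ge0$ with $\Delta f=\mathcal L\bar\nu$ is supported on $\{\xi:\xi_t=0\text{ for }t>r\}$.

By polarization, $\partial_i\partial_jf=\mathcal L\nu_{ij}$ for signed measures $\nu_{ij}$. The identity $\partial_i\partial_j\Delta f=\Delta\partial_i\partial_jf$ and uniqueness give $\xi_i\xi_j\bar\nu=|\xi|^2\nu_{ij}$. Define $\nu=|\xi|^{-2}\bar\nu$ away from the origin, and $2Q_{ij}=\nu_{ij}(\{0\})$. Then $2v^\top Qv=\nu_v(\{0\})\ge0$, and
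$$\nabla^2f(u)=2Q+\int\xi\xi^\top e^{\xi\cdot u}\,\nu(d\xi)\qquad(u\in U).$$

By Hölder's inequality, $\mathcal L\bar\nu$ converges on the open convex hull $W$ of $U$. This hull contains $0$, because every $Y^a$ belongs to $\mathcal K$ and $0=\sum_ap_a(s)(s-Y^a)$.

We have $|e^y-1-y|\le y^2(1+e^y)$ and $|e^y-1|\le|y|(1+e^y)$. Hence the integral in (2) converges on $W$ and can be differentiated twice under the integral sign. The last two terms of (2) thus have the same Hessian as $f$ on the connected set $U$. They differ from $f$ by an affine function. ∎

A non-convex constraint need not produce a gap on a given domain. The next lemma shows that it does produce one on a suitable box, meaning a product of compact intervals that may be degenerate.

**Lemma 3.** *Let $F$ be a polynomial whose Hessian fails to be positive semidefinite somewhere in an open set $O\subseteq\mathbb R^n$. Then there are a box $\mathcal B\subset O$, an affine function $L$ and $c>\min_{\mathcal B}F$ such that*
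$$\min\{L(y):y\in\mathcal B,\ F(y)\le c\}>\sup_{\mu\ge0}\min_{y\in\mathcal B}\{L(y)+\mu(F(y)-c)\}.$$

*Proof.* Choose a smallest set of coordinates whose principal Hessian submatrix fails to be positive semidefinite somewhere in $O$. The points of failure form an open set, on which the gradient in these coordinates cannot vanish identically. Pick such a point $y^0$, with gradient $g\ne0$ and submatrix $H$. Freeze the other coordinates.

By minimality, $y^\top Hy\ge0$ whenever some coordinate of $y$ is zero. So $H$ has exactly one negative eigenvalue, and its eigenvector $w$ has no zero coordinate. In particular,
$$w_i(Hw)_i<0\quad\text{for all }i.\tag{3}$$
Condition (3) is open and is preserved by $w\mapsto-w$. We may therefore choose $w$ satisfying both (3) and $g\cdot w>0$.

Since $w^\top Hw<0$ and there is only one negative eigenvalue, the form is nonnegative on $\{y:y^\top Hw=0\}$. Let $\mathcal B_0=\prod_i[-|w_i|,|w_i|]$. By (3), $|y^\top Hw|\le|w^\top Hw|$ on $\mathcal B_0$, with equality only at $y=\pm w$. Hence
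$$y^\top Hy\ \ge\ \frac{(y^\top Hw)^2}{w^\top Hw}\ >\ w^\top Hw\qquad(y\in\mathcal B_0\setminus\{\pm w\}).$$
By compactness, $h_0:=\min\{y^\top Hy:y\in\mathcal B_0,\ g\cdot y=0\}>w^\top Hw$.

For small $\eta>0$, set $\mathcal B=y^0+\eta\mathcal B_0$, $c=F(y^0)$ and $L(y^0+\eta y)=-\eta\,g\cdot y$. Uniformly over $y\in\mathcal B_0$,
$$L+F-c=\tfrac12\eta^2\,y^\top Hy+O(\eta^3).$$

The function $F-c$ has opposite strict signs at $y=w$ and $y=-w$, so $c>\min_{\mathcal B}F$. For each $\mu$, one of these two points has $(\mu-1)(F-c)\le0$. The dual value is thus at most $\frac12\eta^2w^\top Hw+O(\eta^3)$.

The point $y=0$ is feasible. At a primal minimizer $y_\eta$ we therefore have $0\ge L\ge L+F-c\ge-O(\eta^2)$, which gives $g\cdot y_\eta\to0$. So the primal value is at least $\frac12\eta^2(h_0-o(1))$. This exceeds the dual value for small $\eta$. ∎

Let $G$ be a censoring law with $G(\{\tau\})\ge1-\varepsilon$. Let $\pi$ be a probability on $\mathcal T$, and $\alpha$ a signed measure on $\mathcal T$. Let $\kappa$ be the image of
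$$(\alpha\otimes G)^{\otimes2}\otimes(\pi\otimes G)^{\otimes(N-2)}$$
under the map that sends $(T_j,C_j)_{j\le N}$ to its KM curve. Define
$$f_\kappa(s)=\sum_{k\in\mathcal K}\kappa(k)f(s-k).$$

**Lemma 4.** *Under (H), $f_\kappa$ is smooth on $\mathcal S$, and each $\partial_v^2f_\kappa$ is the Laplace transform of a nonnegative measure on all of $\mathcal S$.*

*Proof. Step 1: a positivity condition.* We claim that for every $w\in\mathcal S$, and every finitely supported signed measure $\varrho$ on $\mathcal S$ of total mass zero,
$$\iint f_\kappa\Big(\frac{s+s'+(N-2)w}{N}\Big)\varrho(ds)\varrho(ds')\ge0.\tag{4}$$

For a finitely supported measure $\omega$ on pairs $(T,s)\in\mathcal T\times\mathcal S$, put
$$F(\omega)=\int \mathbb E_{C_j\sim G}\,f\Big(\frac1N\sum_js_j-K\Big)\,d\omega^{\otimes N}.$$
The second derivative of $F$ at $\omega=\pi\otimes\iota_w$ in the direction $\sigma=\alpha\otimes\varrho$ is $N(N-1)$ times the left side of (4). Suppose it is negative. By continuity, we may perturb $\omega$ to a probability that charges every atom of $\sigma$, keeping the derivative negative.

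The $\mathcal T$-marginal of $\sigma$ is zero. So $\sigma$ is a linear combination of differences $\sigma_i=\iota_{(a_i,s_i)}-\iota_{(a_i,s_i')}$ between distinct atoms of $\sigma$. Apply Lemma 3 to $y\mapsto F(\omega+\sum_iy_i\sigma_i)$ on a small neighborhood of $0$. We obtain a box $\prod_i[y_i^-,y_i^+]$ and an objective with slopes $L_i$.

We realize this problem as an elementary instance. Interval $i$ has length $y_i^+-y_i^-$, event time $a_i$, and menu $\{s_i,s_i'\}$ with losses $L_i$ and $0$. The measure
$$\omega+\sum_i\big(y_i^-\iota_{(a_i,s_i)}-y_i^+\iota_{(a_i,s_i')}\big)$$
is nonnegative if the neighborhood is small. Give each of its atoms an interval with the corresponding length, event time and single curve, and with loss zero. The lengths of all intervals sum to one.

A predictor that uses $s_i$ on mass $y_i-y_i^-$ induces the law $\omega+\sum_iy_i\sigma_i$ for $(T,\phi(x))$. So the instance has a gap, contradicting (H). This proves (4).

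*Step 2: the representation.* Fix $w\in\mathcal S$. Substituting $s=w+Nu$ in (4) gives
$$\sum_{i,j}b_ib_jf_\kappa(w+u_i+u_j)\ge0$$
for all $u_i$ near $0$ and all reals $b_i$ with sum zero. Now take arbitrary $b_i$, and use the weights $\pm b_i$ at the points $u_i\pm y/2$. For small $y$, the function
$$f_\kappa(\cdot+y)-2f_\kappa+f_\kappa(\cdot-y)\tag{5}$$
then satisfies the Widder–Akhiezer hypothesis on a fixed cube around $w$.

Average (5) over $y$ against a smooth, even probability density $\chi$ supported near $0$. Then $\chi*f_\kappa-f_\kappa$ is a Laplace transform near $w$, so $f_\kappa$ is smooth there.

Next put $y=\eta v$ in (5), divide by $\eta^2$, and let $\eta\to0$. This shows that $\partial_v^2f_\kappa$ is the transform of a nonnegative measure near $w$. By uniqueness and the connectedness of $\mathcal S$, the measure does not depend on $w$. ∎

**Lemma 5.** *Under (H), $U$ is connected, $f$ is smooth on $U$, and for each $v$ we have $\partial_v^2f=\mathcal L\nu_v$ on $U$ with $\nu_v\ge0$.*

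*Proof.* We first separate the translates $f(\cdot-k)$. Let $\omega$ be any strictly positive law on the possible observations $(t,\delta)$ with $\omega(\tau,0)>1-\varepsilon$. Let $\bar\omega_t$ be the mass of the observed times that are at least $t$. Independent $T$ and $C$ with hazards
$$\frac{\omega(t,1)}{\bar\omega_t}\qquad\text{and}\qquad\frac{\omega(t,0)}{\bar\omega_t-\omega(t,1)}$$
produce the law $\omega$, by induction on $t$. They also satisfy $\mathbb P(C=\tau)>1-\varepsilon$. So Lemma 4, with $\alpha=\pi$, applies to $\sum_k\mathbb P_\omega(K=k)f(\cdot-k)$.

The KM curve depends only on the counts of the observations. The functions $\mathbb P_\omega(K=k)$ are therefore nonzero homogeneous polynomials of degree $N$ in $\omega$, with disjoint sets of monomials. They are linearly independent on our relatively open set of laws, so the vectors $(\mathbb P_\omega(K=k))_{k}$ span $\mathbb R^{\mathcal K}$.

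Each $f(\cdot-k)$ is thus a linear combination of functions covered by Lemma 4. On each $\mathcal S-k$, it follows that $f$ is smooth and $\partial^2_vf$ is the transform of a signed measure. For $k=\mathbf 1$ this measure is nonnegative, as the choice $\alpha=\pi=\iota_\infty$ shows.

It remains to connect the pieces. Suppose the mass functions $p,p'$ of $k,k'$ satisfy $\beta:=\sum_a\min(p_a,p_a')>0$. Let $s,s'\in\mathcal S$ have mass functions
$$(p-p')_++\frac{\beta}{\tau+1}\qquad\text{and}\qquad(p'-p)_++\frac{\beta}{\tau+1}.$$
Then $s-k=s'-k'$, so $\mathcal S-k$ meets $\mathcal S-k'$.

Any $k\in\mathcal K$ charges some $a\in\mathcal T$. The curve $\frac1NY^a+\frac{N-1}N\mathbf 1$ belongs to $\mathcal K$ and links $k$ to $\mathbf 1$ in this way. Hence $U$ is connected, and uniqueness identifies all the measures with the nonnegative one. ∎

The next lemma shows how censoring removes the exponentials.

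**Lemma 6.** *Under (H), write $\Delta f=\mathcal L\bar\nu$ on $U$. Every $\xi$ in the support of $\bar\nu$ has $\xi_t=0$ for all $t>r$.*

*Proof.* For $\kappa$ as in Lemma 4, put $\hat\kappa(\xi)=\sum_k\kappa(k)e^{-\xi\cdot k}$. Then $\Delta f_\kappa=\mathcal L(\hat\kappa\,\bar\nu)$. By Lemma 4 and uniqueness, $\hat\kappa\,\bar\nu\ge0$. So the continuous function $\hat\kappa$ is nonnegative on the support of $\bar\nu$.

Fix $\xi$ in the support and $a\in\{r+1,\dots,\tau\}$. Put $\beta=\xi_a+\dots+\xi_\tau$. We show that $\beta=0$; since $a$ is arbitrary, this proves the lemma.

Let $C=r$ with probability $q\le\varepsilon$, and $C=\tau$ otherwise. Use only the event times $\infty$ and $a$. Let $M\sim\mathrm{Bin}(N,1-q)$ be the number of individuals with $C=\tau$, and let $J$ of them have $T=a$. Then
$$e^{-\xi\cdot K}=e^{-\xi\cdot\mathbf 1}e^{\beta J/M},$$
where $0/0=0$. Giving the two event times the weights $y_0$ and $y_1$ leads to the polynomial
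$$\Phi(y_0,y_1)=\mathbb E\big[(y_0+y_1)^{N-M}(y_0+y_1e^{\beta/M})^M\big],$$
whose last factor is $1$ when $M=0$. For $\alpha$ and $\pi$ supported on $\{\infty,a\}$,
$$\alpha^\top\nabla^2\Phi(\pi)\,\alpha=N(N-1)\,e^{\xi\cdot\mathbf 1}\hat\kappa(\xi)\ge0.$$

So $\Phi$ is convex on the nonnegative quadrant. It is also homogeneous of degree $N$ and positive there away from the origin. Thus $\Phi^{1/N}$ is the gauge of the convex set $\{\Phi\le1\}$, and is subadditive. In particular,
$$\Phi(1,y)^{1/N}\le1+y\,\Phi(0,1)^{1/N}\qquad(y\ge0).$$

Differentiate at $y=0$. With $\psi(M)=M(e^{\beta/M}-1)$ and $\psi(0)=0$, we get
$$1+\frac1N\,\mathbb E\,\psi(M)\le\big(q^N+(1-q^N)e^\beta\big)^{1/N}\qquad(0\le q\le\varepsilon).$$
At $q=0$, both sides equal $e^{\beta/N}$. The right side has derivative zero there, because $N\ge2$. The left side has derivative $\psi(N-1)-\psi(N)$. Hence $\psi(N-1)\le\psi(N)$.

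If $\beta\neq0$, then $\psi'(M)=e^{\beta/M}(1-\beta/M)-1<0$ for all real $M>0$. This is a contradiction, so $\beta=0$. ∎

Propositions 1 and 2 together prove the first main result.

**Theorem 1.** *Let $N\ge2$, $r\in\{0,\dots,\tau\}$ and $\varepsilon\in(0,1)$, and let $f$ be continuous. For $\mathrm{dist}(s,Z)=f(s-K)$ and cohorts of size $N$, the following are equivalent.*

1. *No instance has a gap.*
2. *No elementary instance with $\mathbb P(C<\tau)\le\varepsilon$ has a gap.*
3. *The function $f$ is admissible for $N$.*

The second row of Table 1 follows. The function $\sum_t(\cosh u_t-1)$ is admissible when $r=\tau$. It is not admissible when $r<\tau$, because it is not quadratic in $u_\tau$.

The counterexamples above use losses tailored to $f$. For distances that average a penalty over time, the DRSA loss suffices.

**Corollary 1.** *Let $N\ge2$, $\tau\ge r+2$ and $\varepsilon\in(0,1)$. Let $f(u)=\frac1\tau\sum_t\rho(u_t)$ with $\rho$ continuous. If $\rho$ is a convex polynomial of degree at most two on $[-1,1]$, then no instance has a gap. Otherwise, some elementary instance with the DRSA loss and $\mathbb P(C<\tau)\le\varepsilon$ has a gap.*

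*Proof.* The first claim follows from Proposition 1. For the second, work on the horizon $\tau-1>r$ with
$$\tilde f(u)=f(u_1,\dots,u_{\tau-1},u_{\tau-1}).$$
The corresponding set $U$ is connected, by the overlap argument in Lemma 5, and contains $\mathcal S$ and $\mathcal S-\mathbf 1$. So its last coordinate ranges over $(-1,1)$. If $\tilde f$ were admissible, (2) would make $\rho''$ a nonnegative constant on $(-1,1)$. Hence $\tilde f$ is not admissible, and Theorem 1 gives an elementary instance with a gap. Let $\ell_{i,s}$ be its expected loss for menu curve $s$ on interval $i$.

Extend this instance to the horizon $\tau$. Replace $C=\tau-1$ by $C=\tau$, keep $T$, and repeat the last coordinate of every curve. The calibration error is unchanged. No event occurs at time $\tau$, so the expected DRSA loss $\ell^0_{i,s}$ of each extended curve is finite.

Choose $\Lambda$ such that every $\Lambda+\ell_{i,s}-\ell^0_{i,s}$ is positive. Independently reset $T$ to $\tau$ with probability $\eta$. Lower the last coordinate of curve $s$ on interval $i$ by
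$$\exp\Big(-\frac{\Lambda+\ell_{i,s}-\ell^0_{i,s}}{\eta\,\mathbb P(C=\tau)}\Big).$$
For small $\eta$, the new curves lie in $\mathcal S$. The observation $(\tau,1)$ has probability $\eta\,\mathbb P(C=\tau)$, so the expected DRSA loss tends to $\Lambda+\ell_{i,s}$ as $\eta\to0$.

Thus $R-\Lambda$ and $\mathrm{Cal}$ converge uniformly on the box of masses to those of the original instance. Strict feasibility persists. The primal value is lower semicontinuous by compactness, and the dual value is upper semicontinuous by Lemma 1. So the gap persists for small $\eta$. ∎

**Corollary 2.** *Let $N\ge2$ and $f(u)=\|u\|^p$, for any norm and any $0<p\ne2$. Some elementary instance without censoring has a gap.*

*Proof.* Suppose not, and take $r=\tau$. The proof of Proposition 2 gives $\Delta f=\mathcal L\bar\nu$ on $U$, where $\mathcal L\bar\nu$ is continuous on the open convex hull $W\ni0$. For $u\in\mathcal S-\mathbf 1$ and $0<\beta\le1$, we have $\beta u\in\mathcal S-\mathbf 1$ and
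$$\mathcal L\bar\nu(\beta u)=\beta^{p-2}\mathcal L\bar\nu(u).$$
If $\bar\nu\ne0$, letting $\beta\to0$ forces $p=2$.

If $\bar\nu=0$, then $f$ is affine on $U$, with constant term $f(0)=0$. This linear function is nonnegative on $U$, hence on the neighborhood $W$ of the origin. So it vanishes, which is impossible for a power of a norm. ∎

**Remark (convex classes).** For a fixed cohort size, any gap in an elementary instance can be moved to a convex class at the cost of a non-convex Lipschitz loss. Allow all measurable maps into the convex hull of the menu curves. On interval $i$, use the loss $\min_{s'}\{\ell_{i,s'}+\Lambda|s-s'|\}$, where $s'$ ranges over the menu.

The dual value does not increase. Round any feasible predictor of bounded risk to its minimizing menu curve. This moves it by $O(1/\Lambda)$ in $L^1$ and changes $\mathrm{Cal}$ by $o(1)$. The original risk of the rounded predictor is at most the new risk of the unrounded one. By compactness of the box, the lower limit of the new primal values is at least the original primal value. The gap therefore persists for large $\Lambda$.

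### 5.3. Mathematical Proof of Theorem 2

In this subsection the distance is norm-type. Write it as $\sqrt N\,|s-K|_Z$, where $|\cdot|_Z$ is a seminorm that may depend on the cohort.

**Lemma 7.** *Fix a regular subpopulation with KM limit $S$. There is a norm $|\cdot|_*\le\|\cdot\|_S$, with equality if there is no censoring, such that*
$$\mathbb E\sqrt N|V|_Z=(1+o(1))\,\mathbb E\sqrt N|V|_*+o(1)\qquad(N\to\infty).$$
*This holds uniformly over random vectors $V\in[-1,1]^\tau$, which may depend on $Z$.*

*Proof.* Only the variance-adjusted norm needs an argument. Induction gives $n_t\le NK_{t-1}$, with equality without censoring. If $d_t>0$ and $K_t>0$, then
$$\frac{d_t}{n_t(n_t-d_t)}=\frac{K_{t-1}-K_t}{n_tK_t}\ge\frac1N\Big(\frac1{K_t}-\frac1{K_{t-1}}\Big).$$
Summing gives $N\hat\sigma_t^2\ge K_t(1-K_t)$, again with equality without censoring.

If $0<K_t<1$, let $l\le t$ be the last observed event time. Then $K_t\ge(n_l-d_l)/N\ge1/N$ and $K_t\le1-d_l/n_l\le1-1/N$. So $\sqrt N|V|_Z=O(N)$ for every cohort.

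By regularity, $K_t$ and $N\hat\sigma_t^2$ are continuous functions of the empirical frequencies of $(t,\delta)$ near their true values. Let $\sigma_t^2\ge S_t(1-S_t)$ be the limit of $N\hat\sigma_t^2$, and put $|u|_*=\max_t|u_t|/\sigma_t$. For each $\eta>0$, Hoeffding's inequality shows that $|\cdot|_Z$ is within a factor $1\pm\eta$ of $|\cdot|_*$, outside an event of exponentially small probability. That event contributes $o(1)$. ∎

We also use the following form of the central limit theorem. For each $N$, let $\zeta_1,\dots,\zeta_N$ be i.i.d., centered and uniformly bounded, with covariance tending to $\Sigma'$. If $b_N\to b$, then
$$\mathbb E\Big|b_N+N^{-1/2}\sum_j\zeta_j\Big|_*\longrightarrow\mathbb E\,|b+\mathcal N(0,\Sigma')|_*.\tag{6}$$
Bounded second moments justify the convergence of expectations. By symmetry and convexity, the right side is smallest at $b=0$. By Jensen's inequality, it is monotone in $\Sigma'$.

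**Proposition 3.** *Fix a law, regular subpopulations with KM limits $S^i$, a slack $c$, and numbers $\Gamma_i>\gamma(S^i)$. If all cohort sizes are large enough, then $P^*(c+\Gamma)\le D^*(c)$ for every bounded loss and decomposable class for which $c$ is strictly feasible.*

*Proof.* Fix $i$ and a lottery with $\mathrm{Cal}_i^{\rm coh}<c_i$. Write $N=N_i$, and take expectations within $A_i$. Put
$$\bar\phi=\sum_\theta\lambda_\theta\phi_\theta,\qquad\zeta_j=\phi_{\theta_j}(x_j)-\bar\phi(x_j).$$
The map $\bar\phi$ need not belong to $\mathcal H$. The triangle inequality gives
$$\mathrm{Cal}_i(\bar\phi)\le\mathrm{Cal}_i^{\rm coh}<c_i,\qquad \mathrm{Cal}_i^{\rm ind}\le\mathrm{Cal}_i^{\rm coh}+\mathbb E\Big|N^{-1/2}\sum_j\zeta_j\Big|_Z.\tag{7}$$
By Lemma 7 and Jensen's inequality, the first bound gives $|\mathbb E\bar\phi-\mathbb EK|_*=O(N^{-1/2})$. So $\mathbb E\bar\phi\to S^i$, uniformly over such lotteries.

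Given $(x_1,\theta_1)$, draw an event time $T'$ from the curve $\phi_{\theta_1}(x_1)$. Two applications of the law of total variance give
$$\mathrm{Cov}(\zeta_1)\preceq\mathrm{Cov}(\phi_{\theta_1}(x_1))\preceq\mathrm{Cov}(Y^{T'})=\Sigma(\mathbb E\bar\phi).$$

Take any sequence of such lotteries with $N\to\infty$, from any classes. Along a subsequence, $\mathrm{Cov}(\zeta_1)$ converges to some $\Sigma'\preceq\Sigma(S^i)$. By Lemma 7 and (6), the last term of (7) then has a limit of at most $\gamma(S^i)$. So that term is below $\Gamma_i$ for all large $N$, uniformly over lotteries. Lemma 2 completes the proof. ∎

**Proposition 4.** *Let $S\in\mathcal S$, $0<c\le c'<\sqrt{c\,\gamma(S)}$ and $\Lambda>0$. There is an elementary instance, not depending on $N$, with survival curve $S$, no censoring and the DRSA loss, such that for all large $N$ the slack $c$ is strictly feasible and*
$$P^*(c')\ge D^*(c)+\Lambda.$$

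*Proof.* Write $\gamma=\gamma(S)$, $\Sigma=\Sigma(S)$ and $p_a=p_a(S)$. The hypothesis implies $c<\gamma$.

*Construction.* Split $[0,1]$ into intervals of lengths $p_a$, and let $a(x)$ be the label of the interval containing $x$. With probability $1-\eta$, set $T=a(x)$. Otherwise draw $T$ afresh from $p$. The menu at $x$ consists of
$$\phi^0(x)=S\qquad\text{and}\qquad\phi^1(x)=\beta S+(1-\beta)Y^{a(x)}.$$
Both residuals $\phi^\theta(x)-Y^T$ have mean zero. Since $\mathrm{Cov}(Y^{a(x)},Y^T)=(1-\eta)\Sigma$, their covariances are $\Sigma$ and $v\Sigma$, where $v=\beta^2+2\eta(1-\beta)$.

Without censoring, $K$ is the average of the $Y^{T_j}$. Lemma 7 and (6) therefore give
$$\mathrm{Cal}(\phi^0)\to\gamma,\qquad\mathrm{Cal}(\phi^1)\to\sqrt v\,\gamma.$$

Let $R_\theta=R(\phi^\theta)$. The risk $R_0$ does not depend on $\eta$ or $\beta$. The second predictor is overconfident:
$$R_1\ge\mathbb P(T\ne a(x))\log(1/\beta).$$
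We have $c/\gamma>(c'/\gamma)^2$. Choosing first $\eta>0$ and then $\beta>0$ small, we can arrange that
$$g:=\frac c\gamma-\Big(\frac{c'}\gamma\Big)^2-2\sqrt v>0,\qquad g\,(R_1-R_0)>\Lambda.$$

*The dual value.* For large $N$, $\phi^1$ is strictly feasible at $c$. Give weight $\lambda=c/\gamma-2\sqrt v\in(0,1)$ to $\phi^0$ and the remaining weight to $\phi^1$. The limit of $\mathrm{Cal}^{\rm coh}$ is at most $c-\sqrt v\,\gamma<c$. By Lemma 1, for large $N$,
$$D^*(c)\le R_1-\lambda(R_1-R_0).\tag{8}$$

*The primal value.* Take predictors $\phi_N$ with $\mathrm{Cal}(\phi_N)\le c'$ and $N\to\infty$. By Lemma 7 and Jensen's inequality, $b_N=\sqrt N(\mathbb E\phi_N-S)$ is bounded. Pass to a subsequence on which $b_N$ converges, and on which the fraction of interval $a$ assigned to $\phi^1$ converges to some $h_a$.

Since $\mathbb E\phi_N\to S$, we have $\sum_ap_ah_a(Y^a-S)=0$. The vertices $Y^a$ are affinely independent, so all the $h_a$ equal a common value $h$. The residual covariance thus tends to $(1-h+hv)\Sigma$, and (6) gives $c'\ge\sqrt{1-h}\,\gamma$. The risk tends to $R_1-(1-h)(R_1-R_0)$. Hence
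$$\liminf_{N\to\infty}P^*(c')\ge R_1-(c'/\gamma)^2(R_1-R_0).$$
Subtracting (8) leaves $g(R_1-R_0)>\Lambda$. ∎

The gap is not only an effect of the scale of the loss. At $c'=c=\gamma/2$, the factor $g$ can be made arbitrarily close to $1/4$. The gap is then at least nearly a quarter of the difference in risk between the two predictors.

Define the *required extra slack* $\Gamma(S)$ as the infimum of the numbers $\Gamma$ with the following property. For every instance with $m=1$ and a regular population with KM limit $S$, and for every $c$, we have $P^*(c+\Gamma)\le D^*(c)$ for all sufficiently large $N$ at which $c$ is strictly feasible.

**Theorem 2.** *For every norm-type distance and every $S\in\mathcal S$,*
$$\tfrac14\gamma(S)\le\Gamma(S)\le\gamma(S).$$
*The lower bound holds already with the DRSA loss and no censoring. For the variance-adjusted norm,*
$$\tfrac14\,\mathbb E\max_{t\le\tau}|g_t|\ \le\ \sup_{S\in\mathcal S}\Gamma(S)\ \le\ \sqrt{2\log(2\tau)},$$
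*where the $g_t$ are independent standard normals. Both bounds are of order $\sqrt{\log\tau}$. Moreover, for $\tau=102$ and $c=1.96$, some elementary instance with the DRSA loss and no censoring has $P^*(c)-D^*(c)\ge1$ for all large $N$.*

*Proof.* The upper bound on $\Gamma(S)$ is Proposition 3. For the lower bound, apply Proposition 4 with $c=\gamma(S)/4$, for which $\sqrt{c\gamma(S)}-c=\gamma(S)/4$.

For the variance-adjusted norm, $\gamma(S)$ is the expected largest absolute value of $\tau$ standard normals. It is therefore at most $\sqrt{2\log(2\tau)}$. For $t<l$, their correlation is $\sqrt{o_t/o_l}$, where $o_t=(1-S_t)/S_t$. Letting all ratios $o_{t+1}/o_t$ tend to infinity gives $\gamma(S)\to\mathbb E\max_t|g_t|$.

Finally, $\mathbb P(|g_1|>2.1)>0.035$. Thus
$$\mathbb E\max_{t\le102}|g_t|\ge2.1\,(1-e^{-3.57})>2.$$
Choose $S$ with $\gamma(S)>1.96$, and apply Proposition 4 with $c'=c=1.96$. ∎

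## 6. Practical Implications

GRADUATE's two distances have different guarantees. The squared distance has no population duality gap for any bounded loss and decomposable class, with overlapping subpopulations and arbitrary censoring. The same is true of any positive semidefinite quadratic form fixed in advance. One can therefore weight time steps by inverse variances estimated on a separate sample and keep strong duality.

The variance-adjusted norm has no such general guarantee. With a non-convex loss or class, its dual value can be lower than the risk of every feasible predictor. This gap belongs to the population problem, so estimating the dual more accurately does not remove it. Corollaries 1 and 2 show that a fourth power or a $\cosh$ penalty does not restore the guarantee either.

These are worst-case statements, and they do not bear on the accuracy reported in the experiments of Suttaket and Kok. In particular, the curves used for the $\sqrt{\log\tau}$ bound have widely separated odds and need very large cohorts. The bound $\gamma(S)/4$ holds for every $S\in\mathcal S$.

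## 7. Conclusion and Future Work

We characterized the continuous distances $f(s-K)$ for which cohort-level KM constraints have strong duality for all bounded losses and decomposable classes. Any non-quadratic part must be a mixture of exponentials in the coordinates that censoring cannot affect. For norms and regular populations, we determined the asymptotic extra slack within a factor of four.

Three questions remain open here. One is the exact value of $\Gamma(S)$. Another is how quickly the gap of a smooth, non-admissible distance decays with $N$. The third is whether the characterization holds with the loss fixed to DRSA for distances beyond those in Corollary 1.
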